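# Outer Diversity of Hereditary Domain Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A family of preference domains is *hereditary* if it is closed under renaming candidates and under deleting votes and candidates. For every such family we give a variational formula for the limit, as the number of candidates grows, of the largest outer diversity of its members. The limits that occur below $2/3$ are exactly $7/12$ and the terms of a sequence $0,\ 1/2,\ 0.5643\ldots,\ \ldots$ that increases to $7/12$. This yields the limiting maximum diversity of domains on which a given supermajority rule is acyclic, and of domains of bounded VC dimension. We also show that the outer diversity of every domain is polynomially related to its inner diversity, provided that its rankings are weighted by popularity.

## 1 Introduction

Restricting the rankings that voters may cast can remove majority cycles and make elections easier to analyze. The price is that a voter may be unable to report anything close to his or her true ranking. Faliszewski et al. [2026b] measure this price by *outer diversity*, which is the expected Kendall correlation between a uniformly random ranking and its closest member of the domain. They found that the caterpillar group-separable domain, GS/cat, stands out, with outer diversity above $1/2$. They asked which domains have vanishing outer diversity, and how the notion is formally related to *inner diversity*, which is based on clustering.

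Later, Faliszewski et al. [2026c] computed several limits: $1/2$ for GS/cat, $0$ for balanced group-separable domains and for domains of polynomial size, and $1$ for preferences single-peaked on a star. They left open the case of the single-peaked domain, and whether the outer diversity of Condorcet domains can approach $1$.

These results treat one kind of domain at a time. We ask the general question: *given a requirement on a domain, how diverse can the domain be?* Most requirements in the literature survive the deletion of votes and candidates. Such requirements are called hereditary, and they are exactly those defined by forbidden configurations [Lackner and Lackner, 2017]. For a hereditary family $\mathcal X$ of domains, let $\operatorname{out}(\mathcal X)$ be the limit of the largest outer diversity of its members over $m$ candidates, as $m\to\infty$. We prove the following results.

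1. The value $\operatorname{out}(\mathcal X)$ is determined by the *shuffle domains* in $\mathcal X$, in which a voter deals the candidates into piles and then stacks the piles (Theorem 3.3). This is an analogue of the theorem of Erdős and Stone [1946], with shuffles in the role of complete multipartite graphs.

2. We find all values of $\operatorname{out}(\mathcal X)$ below $2/3$, and the families that attain each of them (Theorem 4.6). The values are
$$\beta_0=0,\qquad \beta_1=\tfrac12,\qquad \beta_2=\tfrac12+\tfrac{\ln 2}{8+4\ln 2},\qquad \beta_3,\ \beta_4,\ \ldots,\qquad \lim_r\beta_r=\tfrac7{12}.$$

3. We compute $\operatorname{out}(\mathcal X)$ for acyclicity under every supermajority quota, and for every bound on the VC dimension (Table 1).

4. For every individual domain $D$, we show that $\iota=O(\operatorname{out}(D))$ and $\operatorname{out}(D)=O\big(\sqrt{\iota\log(2+1/\iota)}\big)$. Here $\iota$ is the normalized inner diversity index of $D$, with rankings weighted by popularity (Theorem 6.2). Both exponents are optimal. We also relate outer diversity to a measure of richness, which gives the rate $\Theta(m^{-1/2})$ for the single-peaked domain.

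| Requirement | Limit of the largest outer diversity |
|---|---|
| Each triple is ranked in at most 3, 4, or 5 ways | $0$, $1/2$, or $7/12$, respectively |
| Majorities of more than $2/3$ are acyclic | $\beta_2\approx0.5643$ |
| Majorities of more than $\theta\in[1/2,1)$ are acyclic | $\beta_{\lfloor\theta/(1-\theta)\rfloor}$ |
| No 4 candidates are ranked in all ways | $4\cot\frac{\pi-1}{4}-6\approx0.7432$ |
| No $k+1$ candidates are ranked in all ways | $\rho_k$, defined in (2) |

*Table 1: Consequences of the classification.*

The first result explains the role of GS/cat: it is one of only two minimal sources of nonvanishing outer diversity, the other being the riffle shuffle. Items 1–3 concern limits for the most diverse members of a family. An arbitrary sequence of domains can have other limits, and above $2/3$ we obtain a formula and bounds but no list of values. Earlier work is credited where we use it. The calculations of $\beta_2$ and $\rho_3$ are in the appendix.

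## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $z_+=\max(z,0)$. For a statement $\varphi$, the number $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise. All constants in $O(\cdot)$ are absolute.

### 2.1 Domains and Outer Diversity

A *domain* $D$ is a nonempty set of rankings of a set $C$ of $m$ candidates. A *$D$-election* is a finite collection of votes from $D$. The position of $c$ in a ranking $u$ is $\operatorname{pos}_u(c)$, with $1$ at the top. For $m\ge2$, let $d(u,v)$ be the number of pairs on which $u$ and $v$ disagree, divided by $\binom m2$. The *outer diversity* of $D$ is $\operatorname{out}(D)=1-2\,\mathbb E\min_{u\in D}d(u,v)$, where $v$ is a uniformly random ranking.

We generate $v$ by sorting independent uniform *scores* $x_c\in[0,1]$ in increasing order. Then
$$\operatorname{out}(D)=\mathbb E\max_{u\in D}\tau(u,x),\qquad \tau(u,x)=\binom m2^{-1}\sum_{\{a,b\}}\operatorname{sgn}(\operatorname{pos}_u(a)-\operatorname{pos}_u(b))\operatorname{sgn}(x_a-x_b).\tag{1}$$
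When a vote $u$ is chosen as a function of $x$, the *contribution* of a pair $\{a,b\}$ is the expectation of its summand in (1).

A *top set* of $D$ is a set of candidates that forms a (possibly empty) prefix of some vote. The domains SP and SPOC consist of the rankings whose prefixes are intervals of a fixed path and of a fixed cycle, respectively. GS/cat consists of the rankings of $c_1,\dots,c_m$ in which the indices first increase and then decrease [Boehmer et al., 2022].

### 2.2 Hereditary Families

A *subdomain* of $D$ is obtained by deleting votes, deleting candidates, and renaming candidates. A family $\mathcal X$ is *hereditary* if it is closed under taking subdomains. We always assume that it has members with arbitrarily many candidates.

For $m\ge3$, the value $\tau(u,x)$ is the average of its values over the $m$ ways of deleting one candidate. Hence the largest outer diversity of an $m$-candidate member of $\mathcal X$ is nonincreasing in $m$. We denote its limit by $\operatorname{out}(\mathcal X)$.

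### 2.3 Inner Diversity and Popularity

For an election $E$, let $\kappa_k(E)$ be the minimum, over sets of at most $k$ rankings, of the average distance $d$ from a vote to the set. This is the normalized $k$-Kemeny score, used to compare domains by Faliszewski et al. [2026a]. We put
$$\operatorname{in}(E)=\frac1m\sum_{k\ge1}\frac{\kappa_k(E)}k.$$
This is the diversity index of Faliszewski et al. [2023], divided by $m$.

Take a uniformly random ranking and replace it by a closest member of $D$, breaking ties uniformly. We let $\operatorname{Pop}(D)$ be a $D$-election with the resulting distribution of votes. In it, each ranking is weighted by its *popularity* in the sense of Faliszewski et al. [2026b].

## 3 Shuffle Domains

**Definition 3.1.** A *template* $W$ is a finite sequence of *piles*, each with a *type* and a *sign*, $+$ or $-$. To obtain a *domain of $W$*, give each candidate a type and fix a *reference order* of the candidates. A voter puts each candidate into any pile of its type. The vote lists the piles one after another, each in the reference order if its sign is $+$, and in the reverse order otherwise. The family of all subdomains of such domains is $\operatorname{Sh}(W)$.

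We identify piles with their positions in $W$, and we write templates as words. Two examples are central:
$$\operatorname{Rif}_k=\operatorname{Sh}(\underbrace{a^+\cdots a^+}_{k}),\qquad \operatorname{Cat}_r=\operatorname{Sh}(a_1^+\cdots a_r^+\,a_1^-\cdots a_r^-).$$
The first describes inverse $k$-riffle shuffles [Bayer and Diaconis, 1992]. The family $\operatorname{Cat}_1$ consists of the subdomains of GS/cat. We let $\operatorname{Cat}_0$ be the family of one-vote domains. Templates with one type correspond to juxtapositions of monotone permutation classes [Atkinson et al., 2002].

A *plan* for $W$ consists of a probability vector $p$ on the types and, for each type $a$, a nondecreasing map $g_a$ from $[0,1]$ to the piles of type $a$. With $x,y$ independent and uniform on $[0,1]$, its *value* is
$$\sum_{a,b}p_ap_bK_{ab},\qquad K_{ab}=\mathbb E\big[\operatorname{sgn}(g_a(x)-g_b(y))\operatorname{sgn}(x-y)\big].$$

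**Lemma 3.2.** *The value of a plan for $W$ is at most $\operatorname{out}(\operatorname{Sh}(W))$.*

*Proof.* Draw the types of the candidates independently from $p$, and put a candidate $c$ of type $a$ into pile $g_a(x_c)$. Two candidates can share a pile only if they have the same type. This event is symmetric in their scores, so it adds nothing to their contribution. Thus a pair with types $a,b$ contributes $K_{ab}$. For every $m$, some assignment of types does at least as well as the average. ∎

The main result of this section is that, in the limit, nothing does better than a plan.

**Theorem 3.3.** *For every hereditary family $\mathcal X$, the number $\operatorname{out}(\mathcal X)$ is the supremum of the values of plans for templates $W$ with $\operatorname{Sh}(W)\subseteq\mathcal X$.*

For the proof, fix $\mathcal X$ and an integer $q\ge3$. We cut each vote into $q$ segments and look for candidates that move between segments independently.

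### 3.1 From Independent Moves to Templates

Let $\mathcal A$ be a nonempty family of nonempty subsets of $[q]$. A vote *respects* a map $f\colon C\to[q]$ if it ranks $a$ above $b$ whenever $f(a)<f(b)$. We call $\mathcal A$ *$n$-free* if $\mathcal X$ contains a domain over $\mathcal A\times[n]$ in which every map $f$ with $f(A,j)\in A$ for all $A,j$ is respected by some vote. We call $\mathcal A$ *free* if it is $n$-free for all $n$.

**Lemma 3.4.** *If $\mathcal A$ is free, then $\operatorname{Sh}(W)\subseteq\mathcal X$ for some template $W$ of the following form. Its types are the sets $A\in\mathcal A$, and its piles are the pairs $(A,i)$ with $i\in A$, listed in nondecreasing order of $i$.*

*Proof.* There are finitely many such templates. So it suffices, for each $n\ge2$, to find one whose domain with $n$ candidates of each type belongs to $\mathcal X$.

Let $\mathcal A=\{A_1,\dots,A_\alpha\}$, and let $D$ witness $N$-freeness for a very large $N$. A set of $\alpha n$ indices from $[N]$ defines a *selection*: we take the candidates $(A_1,j)$ for its $n$ smallest indices, $(A_2,j)$ for the next $n$, and so on. Color the index set by the restriction of $D$ to its selection, with the candidates renamed $1,\dots,\alpha n$ in order. By Ramsey's theorem, we may pass to a subset of the indices, still as large as we like, on which all selections carry the same domain $D^*\in\mathcal X$. We renumber the remaining indices.

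Split the indices into consecutive blocks of length $q$. For a pile $P=(A,i)$ and a block $b$, let $c(P,b)=(A,(b-1)q+i)$. Take a vote $u$ that respects a map sending each $c((A,i),b)$ to $i$. Color each pair of blocks $b<b'$ by the order in which $u$ ranks all the candidates $c(P,b)$ and $c(P,b')$. Ramsey's theorem gives $\alpha n$ blocks all of whose pairs have one color. Assign the first $n$ of them to $A_1$, the next $n$ to $A_2$, and so on. For $P=(A,i)$, let $C_P$ consist of the candidates $c(P,b)$ with $b$ assigned to $A$.

The vote $u$ ranks each $C_P$ in increasing or decreasing order of blocks, which defines the sign of $P$. For $P\ne P'$, it ranks one of $C_P,C_{P'}$ entirely above the other. For piles of the same type this holds because $u$ respects our map, and for piles of different types it holds because all pairs of blocks have one color. This orders the piles, with $i$ nondecreasing, and so defines $W$.

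Now take any way of putting $n$ candidates of each type into piles. If the $j$-th candidate of type $A$ goes to $P$, pick $c(P,b)$ from the $j$-th block $b$ assigned to $A$. The picked candidates form a selection, and $u$ restricted to it is the required vote. Hence this vote is in $D^*$. ∎

### 3.2 Finding Independent Moves

We now condition on the behavior of a few random candidates, which makes most small sets of candidates nearly independent. This device is known as pinning or correlation rounding [Montanari, 2008; Raghavendra and Tan, 2012].

*Proof of Theorem 3.3.* By Lemma 3.2, it suffices to find a plan of value at least $\operatorname{out}(\mathcal X)-O(1/q)$. There are finitely many families $\mathcal A$, and $(n+1)$-freeness implies $n$-freeness. So we can fix $n$ such that every $n$-free family is free. Put
$$N=2^qn,\qquad \delta=2^{-q}/q,\qquad \gamma=(\delta^2/4)^N.$$
Choose an integer $T$ with $\sqrt{N\ln q/T}\le\gamma/q$, and then a sufficiently large multiple $m$ of $q$.

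Take $D\in\mathcal X$ over $m$ candidates with $\operatorname{out}(D)\ge\operatorname{out}(\mathcal X)$, and let $u=u(x)$ attain the maximum in (1). Define
$$Z_c=(\xi_c,\eta_c)=\big(\lceil qx_c\rceil,\lceil q\operatorname{pos}_u(c)/m\rceil\big),\qquad h(Z,Z')=\operatorname{sgn}(\xi-\xi')\operatorname{sgn}(\eta-\eta').$$
Rounding changes a summand of (1) only if the two candidates agree in some coordinate. So for independent uniform candidates $a,b$ we have $\mathbb E\,h(Z_a,Z_b)\ge\operatorname{out}(\mathcal X)-3/q$.

*Step 1: Conditioning.* Draw uniform candidates $c_1,c_2,\dots$, independently of each other and of $x$, and let $Y_i=(c_i,Z_{c_i})$. The sequence $(Y_i)$ is exchangeable, so the conditional entropies
$$e_t=H(Z_{c_{t+1}}\mid c_{t+1},Y_1,\dots,Y_t)\in[0,2\ln q]$$
are nonincreasing. Hence $e_t-e_{t+N}\le2\ln q/T$ for some $t<TN$. Let $\omega=(Y_1,\dots,Y_t)$, and let $\mu_c$ be the law of $Z_c$ given $\omega$.

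For $S\in C^N$, let $\Delta(S)$ be the total variation distance between the law of $(Z_c)_{c\in S}$ given $\omega$ and the product of the laws $\mu_c$. Let $\Delta$ be its average over $S$. By the chain rule, the corresponding relative entropy has mean $\sum_{i=0}^{N-1}(e_t-e_{t+i})\le2N\ln q/T$. Pinsker's inequality gives $\mathbb E\Delta\le\gamma/q$.

Let $\Gamma$ be the average, over $c$, of the total variation distance between the law of $\xi_c$ given $\omega$ and the uniform law. The variables $\xi_c$ are independent, so the mutual informations satisfy
$$\sum_cI(\xi_c;\omega)\le I\big((\xi_c)_c;\omega\big)\le2t\ln q.$$
Thus $\mathbb E\Gamma\le\sqrt{TN\ln q/m}\le q^{-2}$.

By Markov's inequality, with probability at least $1-2/q$ we have both $\Delta\le\gamma$ and $\Gamma\le1/q$. As $|h|\le1$, we can fix such an $\omega$ with $\mathbb E[h(Z_a,Z_b)\mid\omega]\ge\operatorname{out}(\mathcal X)-7/q$. For $\mu=\frac1m\sum_c\mu_c$, it follows that $\mathbb E_{\mu\otimes\mu}h\ge\operatorname{out}(\mathcal X)-O(1/q)$.

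*Step 2: A free family.* Let $A(c)=\{i:\mu_c(\eta=i)\ge\delta\}$. Let $\mathcal A$ consist of the sets that equal $A(c)$ for at least $\delta m$ candidates. All but at most $m/q$ candidates have $A(c)\in\mathcal A$.

With probability at least $(\delta/2)^N$, a uniform tuple $S\in C^N$ begins with $|\mathcal A|n$ distinct candidates, $n$ for each set in $\mathcal A$. So some such tuple has $\Delta(S)\le\gamma(\delta/2)^{-N}<\delta^N$. Take any map $f$ on these candidates with $f(c)\in A(c)$. The event that $\eta_c=f(c)$ for all of them has probability at least $\delta^N$ under the product law. It therefore has positive probability under the true law, so some vote of $D$ respects $f$. Hence $\mathcal A$ is $n$-free, and thus free. Let $W$ be the template from Lemma 3.4.

*Step 3: A plan.* For each $c$ with $A(c)\in\mathcal A$, modify $\mu_c$ in two ways. First change $\xi$, with the least possible probability, to make it uniform. Then change $\eta$, with probability at most $q\delta\le1/q$, so that it lies in $A(c)$. Let $\nu_A$ be the average of the modified laws with $A(c)=A$, and let $p_A$ be proportional to their number.

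The law $\nu=\sum_Ap_A\nu_A$ is within total variation distance $3/q$ of $\mu$, so $\mathbb E_{\nu\otimes\nu}h\ge\operatorname{out}(\mathcal X)-O(1/q)$. Under $\mu$, the coordinate $\eta$ is exactly uniform. Hence two independent samples from $\nu$ agree in some coordinate with probability $O(1/q)$.

In each $\nu_A$, replace $\xi$ by a uniform point $x$ of $((\xi-1)/q,\xi/q]$, and replace $\eta$ by the pile $P=(A,\eta)$. For each type, $x$ is now uniform on $[0,1]$. Two independent samples from the mixture satisfy
$$\mathbb E\big[\operatorname{sgn}(P-P')\operatorname{sgn}(x-x')\big]\ge\operatorname{out}(\mathcal X)-O(1/q).$$
For fixed $(x',P')$, the integrand is a nondecreasing function of $P$ times a nondecreasing function of $x$. Among couplings with given marginals, the expectation of such a product is largest when $P$ is a nondecreasing function of $x$ (see, e.g., Tchen [1980]). We make this replacement within each type, first for the first sample and then for the second. The expectation does not decrease, and it becomes the value of a plan. ∎

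## 4 Possible Values of Outer Diversity

We now optimize over plans. The number of piles per type locates $\operatorname{out}(\mathcal X)$ in a short interval. For two piles, we then find the exact value.

### 4.1 Riffle Domains

Let $k(\mathcal X)$ be the largest $k$ such that $\operatorname{Sh}(W)\subseteq\mathcal X$ for a template $W$ in which some type has $k$ piles. Such a template ranks $k$ candidates in all ways, so $k(\mathcal X)$ is finite unless $\mathcal X$ contains every domain. Define
$$\rho_k=1-\min_\mu\iint(1-|z-z'|)_+^2\,d\mu(z)\,d\mu(z'),\tag{2}$$
where $\mu$ ranges over probability measures on $[0,k-1]$. The minimum exists by compactness.

**Theorem 4.1.** *If $\mathcal X$ is hereditary and $k(\mathcal X)=k$, then $1-1/k\le\operatorname{out}(\mathcal X)\le\rho_k$. Moreover, $\operatorname{out}(\operatorname{Rif}_k)=\rho_k$.*

*Proof.* A plan that uses one type and cuts $[0,1]$ into $k$ equal intervals has value $1-1/k$.

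For the upper bound, take a plan with at most $k$ piles per type. If $g_a(x)=g_a(y)$ and $g_b(x)=g_b(y)$, then the score pairs $(x,y)$ and $(y,x)$ cancel in $K_{ab}$. So the value is at most $1-\mathbb E\,\pi(x,y)^2$, where $\pi(x,y)=\sum_ap_a[g_a(x)=g_a(y)]$. Number the piles of each type from $0$, and let $F(x)\in[0,k-1]$ be the $p$-average of the numbers of the piles $g_a(x)$. Then $\pi(x,y)\ge(1-|F(x)-F(y)|)_+$, so the value is at most $\rho_k$. Theorem 3.3 gives the bound.

In a domain of $\operatorname{Rif}_k$, two of any $k+1$ candidates share a pile, so these candidates never appear in reversed reference order. Thus $k(\operatorname{Rif}_k)=k$, and it remains to attain $\rho_k$.

Let $F$ be the quantile function of a minimizer in (2). Draw independent uniform shifts $\zeta_c\in[0,1)$, and order the candidates by decreasing shift. Put $c$ into pile number $\lfloor F(x_c)+\zeta_c\rfloor$. The vote then sorts the candidates by $\phi_c(F(x_c))$, where
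$$\phi_c(z)=\lfloor z+\zeta_c\rfloor-\zeta_c\in(z-1,z].$$
Consider candidates $a,b$ and scores $x<y$, and put $z=F(x)$ and $z'=F(y)$. If $\phi_a(z)<\phi_a(z')$, then
$$\phi_a(z')>z\ge\phi_b(z)\qquad\text{and}\qquad\phi_b(z')>z'-1\ge\phi_a(z).$$
So the pair is ordered correctly, whichever candidate has the lower score. The same holds if $\phi_b(z)<\phi_b(z')$. Otherwise the two assignments of scores cancel, and this case has probability $(1-|z-z'|)_+^2$ over the shifts. Hence the average contribution of a pair is $\rho_k$. ∎

**Proposition 4.2.** *We have $\rho_1=0$, $\rho_2=7/12$, $\rho_3=4\cot\frac{\pi-1}4-6$, and $\rho_k\le1-\frac2{3k}$ for all $k$.*

*Proof.* Since $(1-|z|)_+^2=2\int_0^1(t-|z|)_+\,dt$, the double integral in (2) equals
$$2\int_0^1\int_{\mathbb R}\mu([y-t,y])^2\,dy\,dt.$$
By the Cauchy–Schwarz inequality, the inner integral is at least $t^2/k$, which gives the last claim.

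The same formula shows that the quadratic form is positive semidefinite on signed measures. So a probability measure is a minimizer whenever its potential $\int(1-|z-z'|)_+^2\,d\mu(z')$ is constant on $[0,k-1]$. For $k=2$, take atoms of mass $1/4$ at $0$ and $1$, and density $1/2$ between them. The potential is
$$\tfrac14\big(z^2+(1-z)^2\big)+\tfrac16\big(2-z^3-(1-z)^3\big)=\tfrac5{12}.$$
The case $k=1$ is immediate, and $k=3$ is in Appendix A.1. ∎

### 4.2 Caterpillar Domains

With two piles per type, a map $g_a$ is just a threshold. For $s,t\in[0,1]$, put
$$M(s,t)=2\max\{s(1-s),\,t(1-t)\},\qquad L(s,t)=2(t-s)_+\min\{s,\,1-t\}.$$
Suppose that $a$ goes to its first pile when $x_a\le s$, and $b$ goes to its first pile when $x_b\le t$. We need the contribution of this pair in two situations.

- **Nested.** Here $a$ precedes $b$ exactly when $x_a\le s$. The contribution is $2s(1-s)$.
- **Crossing.** Here $a$ precedes $b$ unless $x_a>s$ and $x_b\le t$. The contribution is $2t(1-s)-2(t-s)_+^2$. For $s>t$ this is at most $M(s,t)$. For $s\le t$ it equals
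$$M(s,t)+L(s,t)=1-s^2-(t-s)^2-(1-t)^2.\tag{3}$$

We call the two coordinates of a point of $[0,1]\times[r]$ its *threshold* and its *level*. Define the continuous symmetric kernel
$$Q\big((s,i),(t,j)\big)=M(s,t)+[i<j]\,L(s,t)+[j<i]\,L(t,s).$$
Let $\beta_0=0$, and for $r\ge1$ let
$$\beta_r=\max_\mu\iint Q\,d\mu\,d\mu,\tag{4}$$
where $\mu$ ranges over probability measures on $[0,1]\times[r]$.

For a maximizer $\mu$, put $\Phi(t,i)=\int Q((t,i),\cdot)\,d\mu$. Mixing $\mu$ with a point mass shows that $\Phi\le\beta_r$ everywhere. Hence $\Phi=\beta_r$ on the support of $\mu$.

The kernel overestimates a crossing pair whose thresholds are in the wrong order. The next lemma shows that this does not matter at the optimum.

**Lemma 4.3.** *Some maximizer in (4) is sorted, meaning that two independent samples $(s,i),(t,j)$ almost surely do not have both $s<t$ and $i>j$. Consequently, $\operatorname{out}(\operatorname{Cat}_r)\ge\beta_r$.*

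*Proof.* The function $L$ vanishes if one of its arguments is $0$ or $1$. So we may move all mass with threshold $0$ to level $1$, and all mass with threshold $1$ to level $r$. It remains to exclude support points $(s,i),(t,j)$ with $0<s<t<1$ and $i>j$.

For $y\in(0,1)$ we have
$$\Phi(y,i)-\Phi(y,j)=\int\Big([j\le l<i]\,L(z,y)-[j<l\le i]\,L(y,z)\Big)\,d\mu(z,l).\tag{5}$$
The ratio
$$\frac{L(z,y)}{y(1-y)}=2\Big(1-\frac zy\Big)_+\min\Big\{\frac z{1-y},\,1\Big\}$$
is nondecreasing in $y$. As $L(y,z)=L(1-z,1-y)$, the ratio $L(y,z)/(y(1-y))$ is nonincreasing. So (5), divided by $y(1-y)$, is nondecreasing. It is nonnegative at $s$ and nonpositive at $t$, so it vanishes at both. Thus $\Phi(s,j)=\Phi(t,i)=\beta_r$.

Let $\mu_1,\mu_2$ be $\mu$ conditioned on small neighborhoods of $(s,i)$ and $(t,j)$, and put
$$\nu=\delta_{(s,j)}+\delta_{(t,i)}-\mu_1-\mu_2.$$
Then $\int\Phi\,d\nu=0$. As the neighborhoods shrink, the terms with $M$ cancel and $\iint Q\,d\nu\,d\nu$ tends to $2L(s,t)>0$. So for small neighborhoods and small $\varepsilon>0$, the probability measure $\mu+\varepsilon\nu$ is better than $\mu$, a contradiction.

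For the second claim, draw independent points $(t_c,i_c)$ from a sorted maximizer. Give $c$ type $a_{i_c}$ and threshold $t_c$. Let the reference order list the candidates by nonincreasing $t_c(1-t_c)$. A pair of one type is nested, with the earlier candidate deciding the order, so it contributes $M$. A pair of different types is crossing and contributes (3). The average contribution is therefore $\beta_r$. ∎

**Lemma 4.4.** *The sequence $(\beta_r)$ is strictly increasing, and $\frac7{12}-\frac1{12r^2}\le\beta_r<\frac7{12}$ for $r\ge1$. Further, $\beta_1=\frac12$ and $\beta_2=\frac12+\frac{\ln2}{8+4\ln2}$.*

*Proof.* We have $\beta_1=\max M=1/2$, and $\beta_2$ is computed in Appendix A.2.

For the lower bound, take the uniform measure on the points $(\frac14+\frac{2i-1}{4r},i)$, $i\in[r]$. Write two thresholds as $\frac12+\sigma$ and $\frac12+\sigma'$. On these points, (3) gives
$$Q=\tfrac12-\sigma^2-\sigma'^2+|\sigma-\sigma'|-(\sigma-\sigma')^2.\tag{6}$$
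Here $\mathbb E\sigma=0$, $\mathbb E\sigma^2=(1-r^{-2})/48$, and $\mathbb E|\sigma-\sigma'|=(1-r^{-2})/6$. So the mean of $Q$ is $\frac7{12}-\frac1{12r^2}$.

By (3), $Q$ is at most the probability that one of the two thresholds separates independent uniform points $x,y$. If $F$ is the distribution function of the threshold under a maximizer, this gives $\beta_r\le1-\mathbb E(1-|F(x)-F(y)|)^2\le\rho_2$.

Finally, suppose that $\beta_{r+1}=\beta_r$ for some $r\ge1$. A maximizer $\mu$ for $r$ has a support point $(t,i)$ with $0<t<1$, because $\beta_r>0$. Raise all levels above $i$ by one. Now $\mu$ is a maximizer for $r+1$ with level $i+1$ empty, and (5) becomes
$$\Phi(y,i+1)-\Phi(y,i)=\int[l=i]\,L(z,y)\,d\mu(z,l).$$
This is nonpositive whenever $(y,i)$ is in the support. So level $i$ cannot have two support points with thresholds in $(0,1)$, and $(t,i)$ is an atom, say of mass $p$.

For $i<j$, the kernel $Q$ is the maximum of $2s(1-s)$, $2t(1-t)$, and $2t(1-s)-2(t-s)^2$. The case $i>j$ is symmetric, and for $i=j$ only the first two terms appear. Hence $\Phi(y,i)+2y^2$ is convex in $y$. For small $\varepsilon>0$ we get
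$$\Phi(t+\varepsilon,i+1)+\Phi(t-\varepsilon,i)\ge2\beta_r-4\varepsilon^2+p\,L(t,t+\varepsilon)>2\beta_r,$$
a contradiction. Strict monotonicity also makes the upper bound strict. ∎

The families $\operatorname{Cat}_r$ can be told apart by the strength of their majority cycles. For $\theta\in[1/2,1)$, write $a\to b$ if more than a $\theta$ fraction of the voters prefer $a$ to $b$. A domain $D$ is *$\theta$-acyclic* if this relation has no cycle in any $D$-election.

**Lemma 4.5.** *Let $\theta\in[1/2,1)$ and $r\ge1$. All domains in $\operatorname{Cat}_r$ are $\theta$-acyclic if and only if $\theta\ge r/(r+1)$. The family $\operatorname{Rif}_2$ contains a domain that is not $\theta$-acyclic.*

*Proof.* The $n$ cyclic shifts of a ranking of $n$ candidates give a cycle with majorities $1-1/n$. The riffle domain contains all cyclic shifts of its reference order, which proves the last claim.

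For $\operatorname{Cat}_r$, take candidates $c_i$ of type $a_i$ for $i\in[r]$, and a candidate $c_0$ of type $a_1$ that follows $c_1$ in the reference order. For $j\in[r+1]$, put $c_j,\dots,c_r$ into their first piles and the others into their second piles. This gives all cyclic shifts of $c_0c_1\cdots c_r$, so $\theta\ge r/(r+1)$ is necessary.

Conversely, suppose that an election over a domain of $\operatorname{Cat}_r$ has a cycle. Put $e=1-\theta$. Fix an assignment to piles for each voter, and let $p_c$ be the fraction of voters who put $c$ into its second pile. An arc $a\to b$ is of one of three kinds.

- If $a$ has a lower type than $b$ (an *up* arc), then $p_a-p_b<e$.
- If $a$ has a higher type than $b$ (a *down* arc), then $p_a<e$ and $p_b>1-e$.
- If the types are equal, then $p_a<e$ when $a$ is earlier in the reference order, and $p_b>1-e$ when $b$ is earlier.

The cycle cannot lie within one type, since its earliest candidate $c$ would have $1-e<p_c<e$. So it has both up and down arcs.

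Let $\bar p_c$ be the point of $[e,1-e]$ closest to $p_c$. This quantity does not drop along an arc within a type, and it drops by less than $e$ along an up arc. Delete the down arcs, and take a remaining path that contains an up arc. It starts with $\bar p=1-e$, ends with $\bar p=e$, and has at most $r-1$ up arcs. Hence $1-2e<(r-1)e$, that is, $\theta<r/(r+1)$. ∎

### 4.3 The Classification

**Theorem 4.6.** *Let $\mathcal X$ be a hereditary family.*

1. *If $\operatorname{Rif}_2\not\subseteq\mathcal X$, then there is a largest $r\ge0$ with $\operatorname{Cat}_r\subseteq\mathcal X$, and $\operatorname{out}(\mathcal X)=\beta_r$.*
2. *If $\operatorname{Rif}_2\subseteq\mathcal X$, then $\operatorname{out}(\mathcal X)=7/12$ when $k(\mathcal X)=2$, and $\operatorname{out}(\mathcal X)\ge2/3$ otherwise.*

*The values of $\operatorname{out}(\mathcal X)$ below $2/3$ are exactly $\beta_0,\beta_1,\beta_2,\dots$ and $7/12$.*

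*Proof.* Part 2 follows from Theorem 4.1 and Proposition 4.2.

For part 1, note that the domain of $\operatorname{Cat}_r$ with one candidate of each type is the riffle domain on $r$ candidates. So a largest $r$ exists, and Lemma 4.3 gives $\operatorname{out}(\mathcal X)\ge\beta_r$. By Theorem 3.3, it remains to bound the value of a plan for a template $W$ with $\operatorname{Sh}(W)\subseteq\mathcal X$.

Reversing the reference order within a type flips all its signs. So a type with two piles of the same sign would give $\operatorname{Rif}_2\subseteq\mathcal X$. We may therefore assume that each type has either one pile, or a $+$ pile followed later by a $-$ pile. If $r=0$, then every type has one pile and the value is $0$. Assume that $r\ge1$.

Let $\ell_a\le h_a$ be the piles of type $a$, and let $t_a$ be its threshold, with $t_a=0$ if $\ell_a=h_a$. Then $K_{aa}=2t_a(1-t_a)\ge0$. If the intervals $[\ell_a,h_a]$ and $[\ell_b,h_b]$ are disjoint, then $K_{ab}=0$. The value is then convex as we shift probability between $a$ and $b$, so we can drop one of these types without loss, as in the argument of Motzkin and Straus [1965]. Hence we may assume that every two intervals intersect.

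Write $a\lhd b$ if $\ell_a<\ell_b$ and $h_a<h_b$. This is a strict partial order. As the intervals intersect, a chain of $r+1$ types would form the template of $\operatorname{Cat}_{r+1}$, which is impossible. So the number $i_a$ of types in a longest chain ending at $a$ lies in $[r]$.

If $a\lhd b$, then $i_a<i_b$ and the two types are crossing. Distinct incomparable types are nested. In all cases, including $a=b$,
$$K_{ab}\le Q\big((t_a,i_a),(t_b,i_b)\big).$$
So the value is at most $\beta_r$.

Finally, by Lemma 4.5, $\operatorname{Cat}_r$ contains neither $\operatorname{Cat}_{r+1}$ nor $\operatorname{Rif}_2$ (for $r=0$ this is clear). So it attains $\beta_r$, and $\operatorname{Rif}_2$ attains $7/12$. ∎

Theorem 4.1 gives one more gap: no hereditary family has a value strictly between $\rho_3\approx0.7432$ and $3/4$. The classification can also be read as a statement about individual domains.

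**Corollary 4.7.** *Fix $r\ge0$, $n\ge2$, and $\varepsilon>0$. Every domain over sufficiently many candidates with outer diversity at least $\beta_r+\varepsilon$ has, as a subdomain, the domain of $\operatorname{Rif}_2$ on $n$ candidates or the domain of $\operatorname{Cat}_{r+1}$ with $n$ candidates of each type.*

*Proof.* Apply Theorem 4.6 to the family of domains that contain neither. ∎

## 5 Analysis of Specific Restrictions

Raising the quota is a classic way of avoiding majority cycles. On the general domain, however, the quota must approach unanimity as the number of candidates grows [Ferejohn and Grether, 1974]. For a fixed quota, we can now say how much diversity is possible in the limit.

**Theorem 5.1.** *For each $\theta\in[1/2,1)$, the largest outer diversity of a $\theta$-acyclic domain over $m$ candidates tends to $\beta_{\lfloor\theta/(1-\theta)\rfloor}$ as $m\to\infty$.*

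*Proof.* These domains form a hereditary family. Apply Lemma 4.5 and Theorem 4.6. ∎

The limit jumps exactly at the quotas $2/3,3/4,4/5,\dots$ and never reaches $7/12$. A quota below $2/3$ gives no gain over simple majority, that is, over Condorcet domains.

Next we consider richness. Karpov et al. [2024] study how many ways a domain ranks small sets of candidates. The *VC dimension* of a domain is the largest number of candidates that it ranks in all ways. Raz [2000] and Cibulka and Kynčl [2012] bounded the *size* of domains of given VC dimension. For outer diversity, riffle shuffles are asymptotically extremal.

**Theorem 5.2.** *For each $k\ge1$, the largest outer diversity of a domain of VC dimension at most $k$ tends to $\rho_k$ as $m\to\infty$. For domains that rank each triple in at most $3$, $4$, or $5$ ways, the limits are $0$, $1/2$, and $7/12$, respectively.*

*Proof.* Domains of VC dimension at most $k$ form a hereditary family $\mathcal X\supseteq\operatorname{Rif}_k$ with $k(\mathcal X)=k$, so Theorem 4.1 applies. The case $k=2$ is the case of five ways.

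GS/cat ranks each triple in four ways, and the riffle domain in five. In $\operatorname{Cat}_2$, the triple from the proof of Lemma 4.5 is ranked in five ways: the three cyclic shifts, $c_1c_0c_2$, and $c_0c_2c_1$. Theorem 4.6 gives the remaining two cases. ∎

## 6 Outer Diversity Versus Inner Diversity

This section needs neither heredity nor limits. Let $\epsilon_c$ be independent uniform signs, and put
$$w(D)=\mathbb E\max_{u\in D}\sum_c\epsilon_c\operatorname{pos}_u(c).$$
We first isolate the linear part of $\tau$, known as its Hoeffding projection. Throughout, $y_c=2x_c-1$.

**Lemma 6.1.** *For every domain $D$, we have $w(D)\le5\binom m2\operatorname{out}(D)$.*

*Proof.* Obtain $x'$ from $x$ by resampling each score independently with probability $1/2$. Then $4\,\mathbb E[\operatorname{sgn}(x'_a-x'_b)\mid x]=\operatorname{sgn}(x_a-x_b)+y_a-y_b$. Summing over pairs gives
$$\sum_cy_c\big(2\operatorname{pos}_u(c)-m-1\big)=\binom m2\Big(4\,\mathbb E[\tau(u,x')\mid x]+\tau(u,1-x)\Big).$$
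The expected maximum over $u\in D$ of the right side is at most $5\binom m2\operatorname{out}(D)$. On the left, write $y_c=\epsilon_c|y_c|$ and use $\mathbb E|y_c|=1/2$. By Jensen's inequality, the expected maximum is at least $w(D)$. ∎

We use Talagrand's Sudakov minoration for random signs [Ledoux and Talagrand, 1991, Theorem 4.15]. It states that there is a constant $K$ with the following property. Let $T\subseteq\mathbb R^m$ be finite, let $R=\mathbb E\max_{t\in T}|\sum_c\epsilon_ct_c|$, and let $\varepsilon>0$. Then $T$ is covered by at most $\exp(K^2R^2/\varepsilon^2)$ translates of $KR\,B_1+\varepsilon B_2$, where $B_p$ is the unit ball of $\ell_p$. In the other direction we use Dudley's chaining, with $k$-Kemeny sets in place of nets.

**Theorem 6.2.** *Let $D$ be a domain with at least two rankings. Every $D$-election $E$ satisfies $\operatorname{in}(E)=O(\operatorname{out}(D))$. Conversely, for $\iota=\operatorname{in}(\operatorname{Pop}(D))$, we have $\operatorname{out}(D)=O\big(\sqrt{\iota\log(2+1/\iota)}\big)$.*

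*Proof.* Let $T$ be the set of position vectors of $D$, translated to contain $0$. By Lemma 6.1, $R\le2w(D)=O(m^2\operatorname{out}(D))$. Take $\varepsilon=KR/\sqrt h$ with $0<h\le m$. As $B_2\subseteq\sqrt m\,B_1$, the set $T$ is covered by at most $e^h$ balls of $\ell_1$-radius $2KR\sqrt{m/h}$.

Swap distance is at most the $\ell_1$ distance between position vectors [Diaconis and Graham, 1977]. So picking one member of $D$ from each ball bounds a $k$-Kemeny score. For $k\le e^m$, take $h=(1+\ln k)/2$. Then $\lfloor e^h\rfloor\le k$, and
$$\kappa_k(E)=O\Big(\operatorname{out}(D)\sqrt{m/(1+\ln k)}\Big).$$
A ball in an $m$-dimensional normed space is covered by $5^m$ balls of half the radius. So for $j\ge0$ and $k\ge e^m5^{jm}$, we have $\kappa_k(E)=O(2^{-j}\operatorname{out}(D))$. Summing both bounds with weights $1/k$ gives $O(m\operatorname{out}(D))$, which is the first claim.

For the second claim, fix rankings $v\ne v'$. The difference $\tau(v,x)-\tau(v',x)$ has mean zero. Changing $x_c$ changes it by at most $4n_c/\binom m2$, where $n_c$ counts the pairs containing $c$ on which $v$ and $v'$ disagree. The squares of these bounds sum to at most $64\,d(v,v')/m$. By the bounded differences inequality [McDiarmid, 1989], the variable
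$$G_{v,v'}=\frac{\tau(v,x)-\tau(v',x)}{\sqrt{d(v,v')/m}}$$
satisfies $\Pr(|G_{v,v'}|>\lambda)\le2e^{-\lambda^2/32}$. So the maximum of $G_{v,v'}^2$ over any $n$ fixed pairs has expectation $O(\log 2n)$.

Let $u$ be the closest member of $D$ to the random ranking, so that $u$ is distributed as a vote of $\operatorname{Pop}(D)$. Write $\kappa_k=\kappa_k(\operatorname{Pop}(D))$, $k_j=2^{2^j-1}$, and $a_j=2^j\kappa_{k_j}/m$. For $j\ge1$ we have $\sum_{k_{j-1}<k\le k_j}1/k\ge2^{j-2}$, and hence $\sum_{j\ge0}a_j\le4\iota$.

Let $u_j$ be the ranking closest to $u$ in an optimal $k_j$-Kemeny set. Then $\mathbb E\,d(u_j,u_{j+1})\le2\kappa_{k_j}$, and the pair $(u_j,u_{j+1})$ takes at most $k_jk_{j+1}$ values. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\tau(u_{j+1},x)-\tau(u_j,x)\big]=O(\sqrt{a_j}).$$
The ranking $u_0$ is constant, so $\mathbb E\,\tau(u_0,x)=0$. For $J=\lceil\log_2m\rceil$, we have $\mathbb E[\tau(u,x)-\tau(u_J,x)]\le2\kappa_{k_J}\le2a_J\le8\iota$. Altogether,
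$$\operatorname{out}(D)\le8\iota+O\Big(\sum_{j<J}\sqrt{a_j}\Big).$$
Put $H=\lceil\log_2(2+1/\iota)\rceil$. The terms with $j\ge J-H$ sum to at most $\sqrt{4H\iota}$. As $a_j\le2^{j-J+1}$, the others sum to $O(2^{-H/2})=O(\sqrt\iota)$. Finally, $\iota=O(1)$ by the first claim. ∎

**Remark 6.3.** Neither exponent can be improved. A ranking together with its reverse has $\iota=1/(2m)$ and, by Lemma 6.1 and Khintchine's inequality, outer diversity $\Omega(m^{-1/2})$. The domain that swaps each of $m/2$ disjoint adjacent pairs independently has outer diversity $1/(m-1)$. Counting Hamming balls gives $\kappa_k=\Omega(1/m)$ for $k\le e^{m/16}/2$, so its $\iota$ is $\Omega(1/m)$.

The weights are also needed. For square $m$, take all rankings that permute candidates within consecutive blocks of length $\sqrt m$, and add GS/cat. The outer diversity exceeds $1/2$. Yet GS/cat is a $2^{-\Omega(m\log m)}$ fraction of this domain, so with equal weights the inner diversity is $O(m^{-1/2})$.

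There is a similar relation with richness. Let $s(D)$ be the largest size of a set $S$ of candidates such that, for each $A\subseteq S$, some vote ranks all of $A$ above all of $S\setminus A$. This is the VC dimension of the set system formed by the top sets.

**Proposition 6.4.** *For every domain $D$, with $s=s(D)$,*
$$\frac{\lfloor s/2\rfloor^2}{10m^2}\le\operatorname{out}(D)=O\big(\sqrt{s/m}\big).$$
*In particular, SP and SPOC have outer diversity $\Theta(m^{-1/2})$.*

*Proof.* Form $\lfloor s/2\rfloor$ disjoint pairs in $S$, and condition the signs on $\epsilon_a-\epsilon_b$ for each pair $\{a,b\}$. The conditional means are $+1$ and $-1$ on the $n$ pairs with unequal signs, and $0$ elsewhere. Some vote ranks the $n$ candidates with mean $-1$ above the $n$ candidates with mean $+1$, so that their position sums differ by at least $n^2$. By Jensen's inequality, $w(D)\ge\mathbb En^2\ge\lfloor s/2\rfloor^2/4$. Now apply Lemma 6.1.

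For the upper bound we use Dudley's bound for set systems (see Devroye and Lugosi [2001, Chapters 3–4]). For a system of VC dimension $s\ge1$ on $m$ points, and independent mean-zero variables $X_c\in[-2,2]$, it gives $\mathbb E\max_A|\sum_{c\in A}X_c|=O(\sqrt{sm})$. Write
$$\binom m2\tau(u,x)=\sum_a\ \sum_{b:\,b\succ_ua}\big(\operatorname{sgn}(x_a-x_b)-y_a\big)+\sum_b\ \sum_{a:\,b\succ_ua}y_a.$$
Each inner sum runs over a top set or its complement. Its terms are independent with mean zero, in the first case after conditioning on $x_a$. So the expected maximum is $O(m\sqrt{sm})$.

Intervals of a path or a cycle have VC dimension at most $3$. Both SP and SPOC contain a ranking and its reverse, so Remark 6.3 gives the matching lower bound. ∎

## 7 Conclusions

Under any hereditary requirement, shuffle domains come arbitrarily close to the best limiting outer diversity, and below $2/3$ they attain it. In this range the limit is found by checking which riffle and caterpillar domains are allowed, and whether some type may have three piles. The families $\operatorname{Cat}_2$ and $\operatorname{Rif}_2$ are therefore natural additions to GS/cat in experiments.

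Our proofs give no useful rate of convergence, and they do not identify the most diverse domains for a fixed number of candidates. We also do not know whether the set of all values $\operatorname{out}(\mathcal X)$ is well ordered, or whether the logarithm in Theorem 6.2 is needed.

## A Computing the Constants

### A.1 The Value of $\rho_3$

Let $\varphi=(\pi-1)/4$. Take the measure $\mu$ on $[0,2]$ that is symmetric about $1$, has atoms of mass $1-\frac12\cot\varphi>0$ at both ends, and has density
$$f(z)=\frac{\sin(\varphi+z/2)}{4\sin\varphi}\qquad\text{for }z\in[0,1].$$
As $\varphi+\frac12=\frac\pi2-\varphi$, we have $\int_0^1f=(\cot\varphi-1)/2$, so $\mu$ is a probability measure. For $z\in(0,1)$,
$$\mu([z-1,z+1])=\tfrac12+\int_{1-z}^1f=2f(z).$$
The potential of $\mu$ is continuously differentiable on $(0,2)$. On $(0,1)$, its second derivative is $2\mu([z-1,z+1])-4f(z)=0$. By symmetry, the potential is constant.

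Using $f''=-f/4$ and integrating by parts, we get
$$\int_0^1(1-z)^2f(z)\,dz=4f'(0)+8f(0)-8\int_0^1f=6-\tfrac72\cot\varphi.$$
Adding the atom at $0$, the potential at $0$ equals $7-4\cot\varphi$. Hence $\rho_3=4\cot\varphi-6$. ∎

### A.2 The Value of $\beta_2$

Take a sorted maximizer with level masses $p$ and $q=1-p$. Both are positive, since $\beta_2\ge9/16$. Parametrize the thresholds of the two levels as $\frac12+\sigma_1(y)$ for $y\in[0,p]$ and $\frac12+\sigma_2(y)$ for $y\in[0,q]$, with $|\sigma_1|$ and $|\sigma_2|$ nonincreasing. Put $A=-\int\sigma_1$ and $B=\int\sigma_2$.

Within a level, $Q=\frac12-2\min\{\sigma^2,\sigma'^2\}$. Across levels, $Q$ is given by (6) with $\sigma_1\le\sigma_2$. Therefore
$$\beta_2-\tfrac12=2qA+2pB-4AB-4\int_0^p(q+y)\sigma_1^2\,dy-4\int_0^q(p+y)\sigma_2^2\,dy.$$
Let $\Lambda_1=-\ln q$, $\Lambda_2=-\ln p$, and $P=\Lambda_1\Lambda_2$. Note that $P\le\frac pq\cdot\frac qp=1$. By the Cauchy–Schwarz inequality, the two integrals are at least $A^2/\Lambda_1$ and $B^2/\Lambda_2$. Maximizing the resulting concave quadratic in $A,B$ gives
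$$\beta_2-\tfrac12\le\frac{q^2\Lambda_1+p^2\Lambda_2-pqP}{4-P}.$$

Put $\lambda=\ln2$, $z=pq\le\frac14$, and $\psi(p)=-\ln(1-p)/p=\int_0^1\frac{dt}{1-pt}$. The function $(1-p)\psi(p)=1-\sum_{n\ge1}\frac{p^n}{n(n+1)}$ is concave, so
$$q^2\Lambda_1+p^2\Lambda_2=z\big(q\psi(p)+p\psi(q)\big)\le2z\lambda.$$
The function $\psi$ is log-convex, so $P=z\psi(p)\psi(q)\ge4z\lambda^2$. As $(2\lambda-P)/(4-P)$ decreases in $P$, we obtain
$$\beta_2-\tfrac12\le\frac{2z\lambda-4z^2\lambda^2}{4-4z\lambda^2}\le\frac{\lambda}{8+4\lambda}.$$
The last step holds because, for $z\le\frac14$, the numerator increases in $z$ and the denominator decreases. Equality holds for $p=\frac12$ and
$$-\sigma_1(y)=\sigma_2(y)=\frac1{(8+4\lambda)(\frac12+y)},$$
which defines a sorted measure with thresholds in $[0,1]$. ∎
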